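# Optimal Value and Gradient Complexity for Every Permutation-Invariant Uncertainty Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the oracle complexity of distributionally robust optimization of $N$ convex Lipschitz losses for every permutation-invariant uncertainty set, up to logarithmic factors and a constant factor in the accuracy. This covers all law-invariant coherent risk measures. Let $h_k$ be the largest weight that the set can place on $k$ samples. The number of queries needed for accuracy $\epsilon$ is
$$
\frac1{\epsilon^2}+N\max_{k:\,h_k\ge\epsilon}\min\left\{\Big(\frac{h_k}{\epsilon}\Big)^{2/3},\ \frac{h_k}{\epsilon\sqrt k},\ \frac{h_k^2}{\epsilon^2k}\right\}.
$$
Only $\tilde O(\epsilon^{-2})$ of our algorithm's queries ask for a gradient, and this count is also optimal. Thus the whole extra cost of symmetric robustness can be paid in loss evaluations. Without symmetry the formula fails. For arbitrary sets with likelihood ratios bounded above and below by constants, we show that the worst-case complexity is $\tilde\Theta(N+\epsilon^{-2})$.

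## 1 Introduction

Distributionally robust optimization (DRO) replaces the average training loss by the worst weighted average over an uncertainty set. Many sets in use treat all samples alike. They give rise to conditional value at risk (CVaR), divergence-constrained risks, spectral risks, expectiles, semideviations, and worst cases over families of these. It is natural to ask how the cost of training depends on the set.

For convex Lipschitz losses, the answer is known in a few cases. The average needs $\Theta(\epsilon^{-2})$ queries (Nemirovski and Yudin, 1983). The maximum needs $\tilde\Theta(N\epsilon^{-2/3}+\epsilon^{-2})$ (Carmon et al., 2021; Asi et al., 2021). CVaR at level $\alpha$ needs $\tilde\Theta(\alpha^{-1}\epsilon^{-2})$ when $N$ is large (Levy et al., 2020). Carmon and Hausler (2022) extend the upper bound for the maximum to $f$-divergence balls, at a rate that does not depend on the ball. Their method uses a dual representation as a sum over samples with two scalar multipliers. A general symmetric set has no such representation, and the generic bound for it is $\tilde O(N\epsilon^{-2})$.

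We answer the question for all symmetric sets at once. We also count loss values (forward passes) and gradients (backward passes) separately, and find that one algorithm is optimal both in total queries and in gradients.

The paper makes four contributions: i) we construct a mini-batch estimator that redistributes stored weights according to the current losses (Section 3), ii) we prove upper bounds on the two kinds of queries (Section 4), iii) we prove matching lower bounds for each individual set and evaluate them on examples (Sections 5 and 6), and iv) we show that symmetry is needed, and settle the case of asymmetric sets with likelihood ratios bounded on both sides by constants (Section 7).

## 2 Robust Risk Minimization

Let $\mathcal X$ be a closed convex subset of the Euclidean unit ball of $\mathbb R^d$. Let $f_1,\dots,f_N:\mathcal X\to[-1,1]$ be convex and 1-Lipschitz, and write $f=(f_1,\dots,f_N)$. A *value query* $(i,x)$ returns $f_i(x)$. A *gradient query* returns a fixed subgradient $g_i(x)$ with $\|g_i(x)\|\le1$. Given a known compact convex subset $\mathcal P$ of the probability simplex, we minimize
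$$
F(x):=R(f(x)),\qquad R(z):=\max_{p\in\mathcal P}\langle p,z\rangle .
$$
Except in Theorem 3, $\mathcal P$ is *symmetric*, meaning invariant under permutations of the coordinates.

An algorithm *attains accuracy* $\epsilon$ if its output $\hat x\in\mathcal X$ satisfies $F(\hat x)-\min F\le\epsilon$ with probability at least $2/3$. Query counts are in expectation and must hold in every dimension. We do not charge for arithmetic. The letters $C$ and $c$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(2N/\epsilon)$.

**Definition 1.** The *profile* of $\mathcal P$ is $h_k:=\max_{p\in\mathcal P}(p_1+\dots+p_k)$. For $\epsilon\in(0,1]$, let
$$
K:=\max_{k:\,h_k\ge\epsilon}\min\left\{\Big(\frac{h_k}{\epsilon}\Big)^{2/3},\ \frac{h_k}{\epsilon\sqrt k},\ \frac{h_k^2}{\epsilon^2k}\right\},\qquad Q(\epsilon):=\epsilon^{-2}+NK,\qquad s:=\lceil NK\epsilon^2\rceil .
$$

Up to logarithms, $K$ will be the number of passes over the data and $s$ the mini-batch size.

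## 3 Algorithm

We first write $F$ as a game over top-$k$ averages, using the finite form of the representation of Kusuoka (2001). Let $A_k(z)$ be the average of the $k$ largest entries of $z$, and define the compact convex set
$$
\mathcal V:=\left\{\Big(\frac{k(\sigma_k-\sigma_{k+1})}{h_k}\Big)_{k=1}^N:\ \sigma\in\mathcal P,\ \sigma_1\ge\dots\ge\sigma_N,\ \sigma_{N+1}=0\right\}.
$$
Sorting and summation by parts give $R(z)=\max_{v\in\mathcal V}\sum_kv_kh_kA_k(z)$.

Each level $k$ is smoothed at its own temperature. Put $\Lambda:=1+\ln N$, $\theta:=\epsilon/\Lambda^2$, $\mu_k:=\theta/h_k$ and $\omega(u):=\sum_iu_i\ln u_i$. Define
$$
S_k(z):=\max\Big\{\langle p,z\rangle-\mu_k\,\omega(p):\ 0\le p_i\le\tfrac1k,\ \sum_ip_i=1\Big\}.
$$
The maximizer is $p^k(z)=\nabla S_k(z)$. For a threshold $\eta$ that makes its entries sum to one, it has the form
$$
p^k_i(z)=\min\{1/k,\ e^{(z_i-\eta)/\mu_k}\}. \tag{1}
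$$
With $\varphi_k(x):=h_kS_k(f(x))$, the smoothed objective is
$$
\tilde F(x):=\max_{v\in\mathcal V}\ \langle v,\varphi(x)\rangle-\theta\,\omega(v).
$$

Computing $p^k(z)$ requires all $N$ entries of $z$. Algorithm 1 estimates it from a mini-batch and a stored *anchor* $\tilde z\in\mathbb R^N$. Rank the entries of $\tilde z$ in decreasing order, breaking ties arbitrarily, and set $q_i:=1/(\Lambda\cdot\mathrm{rank}(i))$. Then $\sum_iq_i\le1$.

> **Algorithm 1** (Re-weighted mini-batch)
>
> 1. **Inputs:** an anchor $\tilde z$, a size $m$, a level $k$, and query access to $z$. Let $\tilde p=p^k(\tilde z)$.
> 2. Put each $i$ in a batch $\mathcal B$ independently with probability $\rho_i=\min\{1,mq_i\}$. Query $z_i$ for $i\in\mathcal B$.
> 3. Choose $\hat\eta$ so that $\pi_i:=\min\{1/k,e^{(z_i-\hat\eta)/\mu_k}\}$ satisfies $\sum_{i\in\mathcal B}(\pi_i-\tilde p_i)/\rho_i=0$.
> 4. Return $\hat p_i=\tilde p_i+\mathbf 1\{i\in\mathcal B\}(\pi_i-\tilde p_i)/\rho_i$.

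The threshold in line 3 exists by continuity, since $0<\tilde p_i\le1/k$. The batch keeps the total weight it had at the anchor and shifts it toward the samples whose losses are now largest. One batch serves all levels $k$, and no gradient is queried.

Proposition 1 below turns Algorithm 1 into unbiased estimators $G$ of a subgradient of $\langle v,\varphi(\cdot)\rangle$ and $Z$ of the change in $\varphi$ since the anchor. When $K<1$, we pass these to stochastic mirror descent.

When $K\ge1$, we use ball oracle acceleration with radius $r:=1/(2\Lambda^2K^{3/2})$. This reduces the problem to minimizing
$$
\Phi(x):=\tilde F(x)+\tfrac\lambda2\|x-y\|^2\quad\text{over}\quad \mathcal U:=\{x\in\mathcal X:\|x-y\|\le\min(r,1/\lambda)\}
$$
for given $y\in\mathcal X$ and $\lambda>0$. We do this by repeating Algorithm 2.

> **Algorithm 2** (One epoch)
>
> 1. **Inputs:** $\tilde x\in\mathcal U$ and an integer $\beta$. Query $\tilde z=f(\tilde x)$. Set $n=8\beta$ and $x_1=\tilde x$.
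> 2. For $t=1,\dots,n$:
>    - Let $v_t$ maximize $(\beta+t)\big[\langle v,\varphi(\tilde x)\rangle-\theta\omega(v)\big]+\sum_{j<t}\langle v,Z_j\rangle$ over $\mathcal V$.
>    - Draw $G_t,Z_t$ at $(x_t,v_t)$ with anchor $\tilde z$.
>    - Set $x_{t+1}=\mathrm{Proj}_{\mathcal U}\big(x_t-\frac{1}{\beta\lambda}(G_t+\lambda(x_t-y))\big)$.
> 3. Return $\bar x=(\beta\tilde x+\sum_{t=1}^nx_t)/(\beta+n)$.

## 4 Optimization Theory

This section addresses three points: (1) the noise of the estimators, (2) the progress made in one epoch, and (3) the total number of queries. All proofs are in Appendix A.

The noise is controlled by how far the weights have moved from the anchor. Define
$$
\chi_k(z):=\sum_i\frac{(p_i^k(z)-p^k_i(\tilde z))^2}{q_i}.
$$

**Proposition 1.** *Fix an anchor $\tilde z$, a set of levels $I\subseteq\{1,\dots,N\}$, $v\in\mathcal V$ and $x\in\mathcal X$, and let $z=f(x)$. With $O(\Lambda^2s)$ value queries and $O(\Lambda)$ gradient queries, one can draw $G\in\mathbb R^d$ and $Z\in\mathbb R^I$ such that*
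$$
\mathbb EG=\sum_{k\in I}v_kh_k\sum_ip_i^k(z)g_i(x),\qquad \mathbb E\|G\|^2\le C\Lambda^3\Big(1+\sum_{k\in I}v_k\frac{h_k^2\chi_k(z)}s\Big),
$$
$$
\mathbb EZ_k=h_k(S_k(z)-S_k(\tilde z)),\qquad \mathbb E\|Z\|_\infty^2\le C\Lambda^3\|z-\tilde z\|_\infty^2\Big(1+\max_{k\in I,\ z'\in[\tilde z,z]}\frac{h_k^2\chi_k(z')}s\Big),
$$
*where $[\tilde z,z]$ is the line segment between the two vectors.*

When $K\ge1$, every level is of one of two kinds. Either its temperature is so high that its weights change by at most a constant factor on $\mathcal U$, or its weights are so spread out that their movement can be charged to the optimality gap. This gives a contraction.

**Proposition 2.** *Suppose that $K\ge1$ and $\beta\ge C\Lambda^7K/(\lambda\theta)$ for a large enough $C$. Let $\Phi^*=\min_{\mathcal U}\Phi$. Then Algorithm 2 satisfies*
$$
\mathbb E\,\Phi(\bar x)-\Phi^*\le\tfrac12\big(\Phi(\tilde x)-\Phi^*\big)+\frac{C\Lambda^5}{\beta\lambda}.
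$$

**Theorem 1.** *For every symmetric $\mathcal P$ and every $\epsilon\in(0,1]$, accuracy $C\epsilon$ can be attained with $\tilde O(Q(\epsilon))$ value queries and $\tilde O(\epsilon^{-2})$ gradient queries.*

The hidden factors do not depend on $\mathcal P$ or $d$, and the losses need not be smooth.

## 5 Lower Bound

Both counts in Theorem 1 are optimal for each individual set, against all randomized algorithms.

**Theorem 2.** *Let $\mathcal P$ be symmetric and $\epsilon\in(0,1]$. Suppose that an algorithm attains accuracy $\epsilon/40$ on all instances with $Q_{\rm val}$ value queries and $Q_{\rm grad}$ gradient queries, both finite. Then*
$$
Q_{\rm grad}\ge c\,\epsilon^{-2}\qquad\text{and}\qquad Q_{\rm val}+Q_{\rm grad}\ge c\,Q(\epsilon).
$$

The hard instances consist of chains of hinge losses hidden at random indices. The three terms in the definition of $K$ correspond to one long chain, many parallel chains, and many replicated chains of length one.

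## 6 Examples

Table 1 evaluates $Q$ for $\alpha\in[1/N,1]$ and $\epsilon$ below a small constant. It uses the abbreviation
$$
M_\alpha:=\min\Big\{N\epsilon^{-2/3},\ \frac{\sqrt{N/\alpha}}{\epsilon},\ \frac1{\alpha\epsilon^2}\Big\}.
$$

**Table 1.** Total query complexity. In every row, $\tilde O(\epsilon^{-2})$ gradients suffice.

| Risk | Order of $h_k$ | Order of $Q(\epsilon)$ |
|---|---|---|
| CVaR at level $\alpha$, or the expectile with $\min_ip_i\ge\alpha\max_ip_i$ | $\min\{1,\frac k{\alpha N}\}$ | $\epsilon^{-2}+M_\alpha$ |
| $\chi^2$ ball of radius $1/\alpha$ | $\min\{1,\frac k{\alpha N}\}^{1/2}$ | $\epsilon^{-2}+M_\alpha$ |
| Mean plus upper standard semideviation | $\sqrt{k/N}$ | $\epsilon^{-2}$ |
| Spectral risk with distortion $t^b$, $0<b<\frac12$ | $(k/N)^b$ | $\epsilon^{-2}+\min\{N(\epsilon N^b)^{-2/(3-2b)},\ \epsilon^{-1/b}\}$ |
| $(1-\delta)\,\text{mean}+\delta\max$, with $\delta\ge\epsilon$ | $\delta+k/N$ | $\epsilon^{-2}+N(\delta/\epsilon)^{2/3}$ |

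In the first two rows the maximum defining $K$ is attained, up to constants, at $k\approx\alpha N$. In the fourth row the relevant level is $k\approx N\epsilon^{1/b}$ if $N\ge\epsilon^{-1/b}$, and otherwise the level where $k\approx(h_k/\epsilon)^{2/3}$, capped at $N$.

Two general consequences also follow. First, the profile of the convex hull of several symmetric sets is the maximum of their profiles. Minimizing the worst of any finite family of symmetric risks is therefore no harder than minimizing its hardest member, however large the family is.

Second, taking $\epsilon=h_k$ in Definition 1 shows that
$$
\sup_{0<\epsilon\le1}\epsilon^2Q(\epsilon)=1+\max_k\frac{Nh_k^2}{k}.
$$
Up to logarithms, a risk is as cheap as the average at all accuracies exactly when $h_k=O(\sqrt{k/N})$.

## 7 Related work and extension

**Mini-batch estimators.** Kawaguchi and Lu (2020) rank a mini-batch by loss, differentiate only its top samples, and identify the ordered objective that this minimizes. Levy et al. (2020) bound the bias of such estimators and reduce their cost with the multilevel Monte Carlo method of Blanchet and Glynn (2015), which we also use. The monotonicity argument in our Lemma 2 is related to the one in their variance bound. Algorithm 1 differs in conserving the batch's anchor weight, so that its error vanishes near the anchor.

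**Ball oracle acceleration.** We use the framework of Carmon et al. (2021) and Asi et al. (2021) as a black box, in the form given by Carmon and Hausler (2022). The stability of entropy-smoothed weights in Lemma 1(c) is also due to the last paper. These works use a radius of order $\epsilon$. Our radius adapts to the profile and can be much larger.

**Variance reduction.** The use of anchors follows Johnson and Zhang (2013) and, for games, Carmon et al. (2019). For CVaR with smooth losses, a rate like the middle term of $M_\alpha$ follows from smoothing and the method of Allen-Zhu (2017). Mehta et al. (2024a,b) obtain linear rates for spectral and other robust risks with smooth losses and strongly convex regularization.

**Lower bounds.** Our chains build on the construction for the maximal loss in Carmon et al. (2021), and on the hidden directions of Nemirovski and Yudin (1983) and Woodworth and Srebro (2016). The term $\epsilon^{-1/b}$ in Table 1 parallels the statistical rates of Duchi and Namkoong (2021).

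**Extension to asymmetric sets.** Consider the box
$$
\mathcal P_\kappa:=\Big\{p:\ \sum_ip_i=1,\ \frac1{\kappa N}\le p_i\le\frac\kappa N\Big\}.
$$
By Theorem 1, its symmetric subsets need only $\tilde O(\kappa\epsilon^{-2})$ queries. Side constraints, such as matching covariate moments, break the symmetry. This can make the problem harder, but for constant $\kappa$ the extra cost is only a logarithmic number of passes.

**Theorem 3.** *For every compact convex $\mathcal P\subseteq\mathcal P_\kappa$, accuracy $C\epsilon$ can be attained with $O(\kappa^2(N+\epsilon^{-2})\log(2/\epsilon))$ queries. For every large even $N$, some compact convex $\mathcal P\subseteq\mathcal P_2$ requires $c(N+\epsilon^{-2})$ queries for accuracy $\epsilon/40$.*

The upper bound uses the idea of relative smoothness and relative strong convexity (Bauschke et al., 2017; Lu et al., 2018), with the average loss as the reference function.

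## 8 Conclusion

The oracle complexity of a symmetric robust risk is determined by its profile, and the number of gradients needed is the same as for the average loss, up to logarithms. Our bounds concern queries only, since each step of the algorithm does arithmetic on all $N$ levels. Matching running times, and a formula for each individual asymmetric set, remain open.

# Appendix

## A Proofs

### A.1 Properties of the smoothing

Write
$$
D_k(z,z'):=k\|p^k(z)-p^k(z')\|^2,\qquad H(v,v'):=\sum_k\Big(\sqrt{v_k}-\sqrt{v_k'}\Big)^2 .
$$
We abbreviate $D_k(f(x),f(x'))$ to $D_k(x,x')$. The weights are nonnegative with $\|p^k\|^2\le1/k$, so $D_k\le2$.

**Lemma 1.**

(a) *Every $v\in\mathcal V$ satisfies $\sum_kv_kh_k=1$, $\sum_{j\le k}v_jh_j\le h_k$, $\|v\|_1\le\Lambda$ and $0\le-\omega(v)\le\Lambda^2$. Also $0\le h_k(S_k-A_k)\le\theta\ln N$. Hence $\tilde F$ is convex and 1-Lipschitz, and $F\le\tilde F\le F+2\epsilon$.*

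(b) *$h_kS_k(z')\ge h_kS_k(z)+h_k\langle p^k(z),z'-z\rangle+\frac\theta2D_k(z,z')$.*

(c) *We always have $\chi_k(z)\le\Lambda ND_k(z,\tilde z)/k$ and $\sum_ip_i^k(\tilde z)^2/q_i\le\Lambda$. If $\|z-\tilde z\|_\infty\le\mu_k$, then $\chi_k(z)\le e^4\Lambda$.*

(d) *Let $v'$ maximize $\psi(v)=\langle u,v\rangle-a\,\omega(v)$ over $\mathcal V$, where $a>0$. Then for all $v\in\mathcal V$,*
$$
\psi(v')-\psi(v)\ge aH(v,v')\ge\frac{a\|v-v'\|_1^2}{4\Lambda}.
$$

*Proof.* (a) We have $\sum_{j\le k}v_jh_j=\sum_{j\le k}\sigma_j-k\sigma_{k+1}\le h_k$, with value one at $k=N$. In particular $v_k\le1\le\|v\|_1$. Since $1/h_k$ is nonincreasing, summation by parts with $h_0=0$ gives
$$
\|v\|_1\le\sum_k\frac{h_k-h_{k-1}}{h_k}\le1+\ln\frac{h_N}{h_1}\le\Lambda .
$$
Therefore $0\le-\omega(v)\le\|v\|_1\ln(N/\|v\|_1)\le\Lambda^2$. The bound on $S_k-A_k$ holds because entropy lies in $[0,\ln N]$. Each $\varphi_k$ is convex and $h_k$-Lipschitz, and the claims on $\tilde F$ follow.

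(b) The objective defining $S_k(z')$ is $\mu_kk$-strongly concave on its domain. Compare its values at $p^k(z')$ and $p^k(z)$, and multiply by $h_k$.

(c) The first bound uses $q_i\ge1/(\Lambda N)$. By (1), $p^k(\tilde z)$ is ordered like $\tilde z$, so $p_i^k(\tilde z)\le1/\mathrm{rank}(i)=\Lambda q_i$. This gives the second bound. If $\|z-\tilde z\|_\infty\le\mu_k$, then by monotonicity the thresholds in (1) for $z$ and $\tilde z$ can be taken within $\mu_k$ of each other. Thus $p^k(z)\le e^2p^k(\tilde z)$ entrywise, and the third bound follows from the second.

(d) Ignore the coordinates that vanish on all of $\mathcal V$. The others are positive at $v'$, so first-order optimality gives
$$
\psi(v')-\psi(v)\ge a\sum_k\big(v_k\ln(v_k/v_k')-v_k+v_k'\big).
$$
The inequality $\ln t\le t-1$ at $t=\sqrt{v_k'/v_k}$ bounds the sum below by $H(v,v')$. Cauchy–Schwarz gives $\|v-v'\|_1^2\le4\Lambda H(v,v')$. ∎

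### A.2 Proof of Proposition 1

We first bound the error of a single batch.

**Lemma 2.** *Let $p=p^k(z)$ and $\chi=\chi_k(z)$. For any fixed vectors $b_i$ of Euclidean norm at most one, Algorithm 1 satisfies*
$$
\mathbb E\Big\|\sum_i(\hat p_i-p_i)b_i\Big\|^2\le\frac{4\chi}m,\qquad\mathbb E\|\hat p\|_1^2\le C\Big(1+\frac\chi m\Big).
$$
*If $m\ge\Lambda N$, then $\hat p=\pi=p$.*

*Proof.* Let $a_i=\mathbf 1\{i\in\mathcal B\}(p_i-\tilde p_i)/\rho_i$ and $p^\circ=\tilde p+a$. Then $\mathbb Ep^\circ=p$. By independence,
$$
\mathbb E\Big\|\sum_i(p_i^\circ-p_i)b_i\Big\|^2\le\sum_i(\rho_i^{-1}-1)(p_i-\tilde p_i)^2\le\frac\chi m. \tag{2}
$$
On $\mathcal B$, the vectors $\pi$ and $p$ both have the form (1) and differ only in the threshold. So all entries of $\hat p-p^\circ$ have the same sign. Since $\sum_i\hat p_i=1=\sum_ip_i$,
$$
\|\hat p-p^\circ\|_1=\Big|\sum_i(p_i^\circ-p_i)\Big|=\Big|\sum_ia_i\Big| .
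$$
By (2) with $b_i=1$, this has second moment at most $\chi/m$. The first claim follows from the triangle inequality.

Next, $\|\hat p\|_1\le1+2\|a\|_1$, and $\|a\|_1$ has mean at most 2 and variance at most $\chi/m$. This proves the second claim. If $m\ge\Lambda N$, every $\rho_i$ equals one, which gives the last claim. ∎

**Removing the bias.** Let $J=\lceil\log_2(\Lambda N)\rceil$. Suppose that estimators $Y_0,\dots,Y_J$ of a vector $u$ satisfy $\mathbb EY_J=u$ and, in some norm, $\mathbb E\|Y_l-u\|^2\le W2^{-l}$. Draw independent $B_l\sim\mathrm{Bernoulli}(2^{-l})$ and set
$$
Y=Y_0+\sum_{l=1}^J2^lB_l(Y_l-Y_{l-1}). \tag{3}
$$
Then $\mathbb EY=u$. Each summand has $L^2$ norm at most $3\sqrt W$, so $\mathbb E\|Y-u\|^2\le C\Lambda^2W$. We compute only the terms with $B_l=1$. If $Y_l$ costs $2^l$ units, then $Y$ costs $O(\Lambda)$ units in expectation.

**Construction of $G$.** Draw $k$ with probability $v_k/\|v\|_1$, and return zero if $k\notin I$. Otherwise the target is $u=\sum_ip^k_i(z)g_i(x)$, which has norm at most one.

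To form $Y_l$, run Algorithm 1 with $m=2^ls$. Draw $2^l$ independent indices with probabilities $|\hat p_i|/\|\hat p\|_1$, and average the vectors $\|\hat p\|_1\mathrm{sign}(\hat p_i)g_i(x)$. This uses at most $2^ls$ values in expectation and $2^l$ gradients. Lemma 2 gives $\mathbb EY_J=u$ and
$$
\mathbb E\|Y_l-u\|^2\le\frac{4\chi_k(z)}{m}+2^{-l}\,\mathbb E\|\hat p\|_1^2\le C\Big(1+\frac{\chi_k(z)}s\Big)2^{-l}.
$$
Return $G=\|v\|_1h_kY$, with $Y$ from (3). It has the stated mean, and
$$
\mathbb E\|G\|^2\le C\Lambda^3\sum_{k\in I}v_kh_k^2\big(1+\chi_k(z)/s\big).
$$
The stated bound follows from $\sum_kv_kh_k^2\le1$.

**Construction of $Z$.** Let $\zeta=z-\tilde z$, and draw $z'$ uniformly from $[\tilde z,z]$. The targets $u_k=h_k\langle p^k(z'),\zeta\rangle$ satisfy $|u_k|\le\|\zeta\|_\infty$ and $\mathbb Eu_k=h_k(S_k(z)-S_k(\tilde z))$.

Condition on $z'$. One value query at $x$ gives one entry of $z'$. Run Algorithm 1 on $z'$ with $m=2^ls$, using one batch for all $k\in I$, and form
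$$
h_k\sum_{i\in\mathcal B}\frac{\pi_i\zeta_i}{\rho_i}=h_k\langle\hat p,\zeta\rangle+h_k\Big(\sum_{i\in\mathcal B}\frac{\tilde p_i\zeta_i}{\rho_i}-\langle\tilde p,\zeta\rangle\Big).
$$
By Lemmas 2 and 1(c), its mean squared error as an estimate of $u_k$ is at most
$$
\varsigma^2:=\frac{\|\zeta\|_\infty^2}{m}\Big(8\max_{k\in I}h_k^2\chi_k(z')+2\Lambda\Big).
$$
Let $Y_l$ be the coordinatewise median of $M$ independent copies, where $M$ is the least odd integer with $M\ge3+\log_2N$. For $t\ge4$, Markov's inequality and a union bound give
$$
\Pr(\|Y_l-u\|_\infty>t\varsigma)\le N(2/t)^M\le(4/t)^3 .
$$
Thus $\mathbb E\|Y_l-u\|_\infty^2\le48\varsigma^2$. Also $Y_J=u$. Let $Z$ be the estimator (3), analyzed in the norm $\|\cdot\|_\infty$. It has the stated mean and second moment, and it uses $O(\Lambda^2s)$ values. ∎

### A.3 Proof of Proposition 2

**Step 1: second moments.** Since $K\ge1$, Definition 1 implies that every $k$ satisfies
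$$
h_k\le\epsilon K^{3/2}\qquad\text{or}\qquad h_k\le\epsilon K\sqrt k .
$$
The first alternative holds if $h_k<\epsilon$ or if the first term of the minimum is at most $K$. The second holds if either of the other terms is at most $K$.

Let $x\in\mathcal U$ and $z'\in[\tilde z,f(x)]$. In the first case $\|z'-\tilde z\|_\infty\le2r\le\mu_k$, so $\chi_k(z')\le e^4\Lambda$. In the second case, Lemma 1(c) and $s\ge NK\epsilon^2$ give $h_k^2\chi_k(z')/s\le\Lambda KD_k(z',\tilde z)$.

Apply Proposition 1 with all levels. With $\Gamma=C\Lambda^5$, and $\mathbb E_t$ denoting expectation given the past,
$$
\mathbb E_t\|G_t\|^2\le\Gamma\Big(1+K\sum_kv_{t,k}D_k(x_t,\tilde x)\Big),\qquad\mathbb E_t\|Z_t\|_\infty^2\le\Gamma K\|x_t-\tilde x\|^2. \tag{4}
$$

**Step 2: charging the noise to the gap.** Define
$$
L(x,v)=\langle v,\varphi(x)\rangle-\theta\omega(v)+\tfrac\lambda2\|x-y\|^2,
$$
and let $(x^*,v^*)$ be its saddle point on $\mathcal U\times\mathcal V$. Put $\Delta=\Phi(\tilde x)-\Phi^*$ and
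$$
e_t=\tfrac\lambda2\|x_t-x^*\|^2+\tfrac\theta2\sum_kv_{t,k}D_k(x_t,x^*)+\theta H(v_t,v^*).
$$
Strong convexity gives $\frac\lambda2\|\tilde x-x^*\|^2\le\Delta$. We claim that also
$$
\tfrac\theta2\sum_kv_k^*D_k(\tilde x,x^*)\le\Delta. \tag{5}
$$
Consider the convex function
$$
\ell(x)=\sum_kv_k^*h_k\big\langle p^k(f(x^*)),f(x)-f(x^*)\big\rangle+\tfrac\lambda2\big(\|x-y\|^2-\|x^*-y\|^2\big).
$$
Since $S_k$ is differentiable and $f$ is Lipschitz, $L(x,v^*)-\Phi^*=\ell(x)+o(\|x-x^*\|)$. If $\ell$ were negative at a point of $\mathcal U$, a short step from $x^*$ toward that point would decrease $L(\cdot,v^*)$, which is impossible. So $\ell\ge0$ on $\mathcal U$. Lemma 1(b) now gives
$$
\Delta\ge L(\tilde x,v^*)-\Phi^*\ge\ell(\tilde x)+\tfrac\theta2\sum_kv_k^*D_k(\tilde x,x^*),
$$
which proves (5).

We have $D_k(x_t,\tilde x)\le2D_k(x_t,x^*)+2D_k(\tilde x,x^*)$ and $v_{t,k}\le2v_k^*+2(\sqrt{v_{t,k}}-\sqrt{v_k^*})^2$. Combining these with $D_k\le2$ and (5) yields
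$$
\sum_kv_{t,k}D_k(x_t,\tilde x)\le\frac{8(e_t+\Delta)}\theta,\qquad\|x_t-\tilde x\|^2\le\frac{4(e_t+\Delta)}\lambda. \tag{6}
$$

**Step 3: the $x$ updates.** Let $\bar g_t=\mathbb E_tG_t+\lambda(x_t-y)$. Lemma 1(b) and convexity of the losses give
$$
\langle\bar g_t,x_t-x^*\rangle\ge L(x_t,v_t)-L(x^*,v_t)+\tfrac\lambda2\|x_t-x^*\|^2+\tfrac\theta2\sum_kv_{t,k}D_k(x_t,x^*).
$$
By Lemma 1(d), $L(x^*,v_t)\le\Phi^*-\theta H(v_t,v^*)$. So the right side is at least $L(x_t,v_t)-\Phi^*+e_t$.

We telescope the squared distances to $x^*$ along the projected steps. Using $\frac\lambda2\|\tilde x-x^*\|^2\le\Delta$ and $\lambda\|x_t-y\|\le1$, we get
$$
\sum_t\mathbb E[L(x_t,v_t)-\Phi^*+e_t]\le\beta\Delta+\sum_t\frac{\mathbb E\|G_t\|^2+1}{\beta\lambda}. \tag{7}
$$

**Step 4: the $v$ updates.** Let $\psi(v)=\langle v,\varphi(\tilde x)\rangle-\theta\omega(v)$ and
$$
W_t=\max_{v\in\mathcal V}\Big\{(\beta+t)\psi(v)+\sum_{j\le t}\langle v,Z_j\rangle\Big\},
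$$
so that $W_0=\beta\tilde F(\tilde x)$. By the definition of $v_t$ and Lemma 1(d),
$$
W_t\le W_{t-1}+\psi(v_t)+\langle v_t,Z_t\rangle+\max_{a\ge0}\Big\{a\|Z_t\|_\infty-\frac{\beta\theta a^2}{4\Lambda}\Big\}.
$$
The last term equals $\Lambda\|Z_t\|_\infty^2/(\beta\theta)$.

Let $\bar v$ maximize $L(\bar x,\cdot)$. Put $\bar\Delta=\Phi(\bar x)-\Phi^*$ and $\xi=\sum_t(\mathbb E_tZ_t-Z_t)$. Convexity of $L(\cdot,\bar v)$ gives
$$
(\beta+n)\Phi(\bar x)\le W_n+\langle\xi,\bar v\rangle+\tfrac\lambda2\Big(\beta\|\tilde x-y\|^2+\sum_t\|x_t-y\|^2\Big).
$$
Sum the recursion for $W_t$ and take expectations. Since $\mathbb E_tZ_t=\varphi(x_t)-\varphi(\tilde x)$ and $\mathbb E\xi=0$,
$$
(\beta+n)\mathbb E\bar\Delta\le\beta\Delta+\sum_t\mathbb E\Big[L(x_t,v_t)-\Phi^*+\frac{\Lambda\|Z_t\|_\infty^2}{\beta\theta}\Big]+\mathbb E\langle\xi,\bar v-v^*\rangle. \tag{8}
$$
By Lemma 1(d), $\theta\|\bar v-v^*\|_1^2/(4\Lambda)\le\Phi(\bar x)-L(\bar x,v^*)\le\bar\Delta$. Hence
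$$
\langle\xi,\bar v-v^*\rangle\le\beta\bar\Delta+\frac{\Lambda\|\xi\|_\infty^2}{\beta\theta}.
$$
For $p\ge2$, martingale differences $d_t$ satisfy $\mathbb E\|\sum_td_t\|_p^2\le(p-1)\sum_t\mathbb E\|d_t\|_p^2$ (Pinelis, 1994). Taking $p=2+\ln N$ gives $\mathbb E\|\xi\|_\infty^2\le C\Lambda\sum_t\mathbb E\|Z_t\|_\infty^2$.

**Step 5: combining the bounds.** Substitute these two estimates and (7) into (8), and then apply (4) and (6). This gives
$$
n\,\mathbb E\bar\Delta+\sum_t\mathbb Ee_t\le2\beta\Delta+\frac{2\Gamma n}{\beta\lambda}+\frac{C\Lambda^2\Gamma K}{\beta\lambda\theta}\sum_t\mathbb E(e_t+\Delta).
$$
By the assumption on $\beta$, the last coefficient is at most $1/4$. Dropping the terms in $e_t$ and dividing by $n=8\beta$ gives $\mathbb E\bar\Delta\le\Delta/2+2\Gamma/(\beta\lambda)$. ∎

### A.4 Proof of Theorem 1

We use two published results, stated here in our normalization.

**Fact 1** (Nemirovski et al., 2009, Section 3). *Let $L$ be Lipschitz and convex–concave on $\mathcal X\times\mathcal V$. Suppose that unbiased subgradients in $x$ and supergradients in $v$ have second moments at most $\Gamma$, in $\|\cdot\|_2$ and $\|\cdot\|_\infty$ respectively. Suppose that the mirror map on $\mathcal V$ is $a$-strongly convex in $\|\cdot\|_1$ and has range at most $b$. Then $n$ steps of stochastic mirror descent give expected duality gap $O(\sqrt{\Gamma(1+b/a)/n})$.*

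**Fact 2** (Carmon and Hausler, 2022, Proposition 1). *Let $\tilde F$ be convex and 1-Lipschitz on $\mathcal X$, with evaluation cost $\mathcal C_0$. Suppose that, given $y\in\mathcal X$ and $\lambda,\delta>0$, a routine returns $x\in\mathcal X$ with*
$$
\mathbb E\,\Phi(x)\le\min_{x'\in\mathcal X,\ \|x'-y\|\le r}\Phi(x')+\frac{\lambda\delta^2}2 .
$$
*Suppose that its expected cost $\mathcal C_\lambda(\delta)$ is nonincreasing in $\lambda$ and at most polynomial in $1/\delta$. Then an $\epsilon$-minimizer of $\tilde F$ can be found, with probability at least $1/2$, at expected cost*
$$
O\Big(r^{-2/3}\Big[m\sum_{j=0}^m2^{-j}\,\mathcal C_{\lambda_0}\Big(\frac r{2^{j/2}m^2}\Big)+m^3\big(\mathcal C_{\lambda_0}(r)+\mathcal C_0\big)\Big]\Big),
$$
*where $m=O(\log\frac1{\epsilon r})$ and $\lambda_0$ is of order $m^2\epsilon r^{-4/3}$.*

**The case $K<1$.** Let $I=\{k:h_k\ge\epsilon\}$ and $L(x,v)=\sum_{k\in I}v_k\varphi_k(x)$. By Lemma 1(a), $\sum_{k\notin I}v_kh_k<\epsilon$. Since $|f_i|\le1$, it follows that $|\max_vL(x,v)-F(x)|\le2\epsilon$.

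For $k\in I$, the minimum in Definition 1 is below one, so it equals its third term. Thus $h_k^2/k\le K\epsilon^2$, and Lemma 1(c) gives $h_k^2\chi_k/s\le2\Lambda$ everywhere.

Use the anchor $\tilde z=0$, which needs no queries and has $h_kS_k(0)=\theta\ln N$. Proposition 1 then supplies the stochastic gradients required by Fact 1, with $\Gamma=C\Lambda^5$. The mirror map $\omega$ has $a=1/\Lambda$ and $b=\Lambda^2$. So $\tilde O(\epsilon^{-2})$ steps give expected error $O(\epsilon)$, and Markov's inequality gives accuracy $C\epsilon$. These steps use $\tilde O(\epsilon^{-2})$ gradients and $\tilde O(s\epsilon^{-2})$ values, and $s\epsilon^{-2}\le Q(\epsilon)$.

**The case $K\ge1$.** Charge one unit for a value and $s$ units for a gradient. Then $\mathcal C_0=N$.

Let $x^*$ minimize $\Phi$ over the points of $\mathcal X$ within distance $r$ of $y$. Strong convexity gives
$$
\lambda\|x^*-y\|^2\le\tilde F(y)-\tilde F(x^*)\le\|x^*-y\|.
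$$
Hence $x^*\in\mathcal U$ and $\Phi(y)-\Phi^*\le1/\lambda$.

Starting from $y$, run $O(\log(2+\frac1{\lambda\delta}))$ epochs with
$$
\beta=\Big\lceil C\Lambda^7\Big(\frac K{\lambda\theta}+\frac1{\lambda^2\delta^2}\Big)\Big\rceil .
$$
By Proposition 2, the expected gap is then at most $\lambda\delta^2/2$. So Fact 2 applies with
$$
\mathcal C_\lambda(\delta)=C\Lambda^{C}\log\Big(2+\frac1{\lambda\delta}\Big)\Big[N+s\Big(1+\frac K{\lambda\epsilon}+\frac1{\lambda^2\delta^2}\Big)\Big].
$$
Here $r^{-2/3}=\tilde\Theta(K)$ and $\lambda_0=\tilde\Theta(\epsilon K^2)$. Both $K/(\lambda_0\epsilon)$ and $(\lambda_0r)^{-2}$ are therefore $\tilde O(1/(\epsilon^2K))$. Since $NK\le s\epsilon^{-2}$ and $K\le\epsilon^{-2/3}$, the total charge is
$$
\tilde O(NK+sK+s\epsilon^{-2})=\tilde O(s\epsilon^{-2}).
$$
This bounds the values by $\tilde O(Q(\epsilon))$ and the gradients by $\tilde O(\epsilon^{-2})$.

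Run the method twice, and use $2N$ more values to keep the better output. By Lemma 1(a), the result is a $3\epsilon$-minimizer of $F$ with probability at least $3/4$. ∎

### A.5 Proof of Theorem 2

Stop the algorithm before it exceeds $8Q_{\rm val}$ values or $8Q_{\rm grad}$ gradients. By Markov's inequality it still succeeds with probability at least $5/12$, and it now makes at most $n=\lfloor8(Q_{\rm val}+Q_{\rm grad})\rfloor$ queries. We show that if either claimed bound fails, its success probability on a random instance is at most $1/4$.

**Hidden directions.** Let $\mathcal X$ be the unit ball. Each instance uses finitely many independent uniform unit vectors, lying in mutually orthogonal subspaces of dimension $d_0$. We run the algorithm against a simulator. At each query point $x$, the simulator discloses all inner products $\langle u,x\rangle$, and it may also *reveal* one vector entirely.

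Until $u$ is revealed, it is observed only through linear measurements. By rotational invariance, its projection onto the span of the query points so far, including the output, has expected squared norm at most $(n+1)/d_0$. Fix $\gamma>0$. For large $d_0$, the following event therefore has probability at least $7/8$:

$\mathcal E$: at every query point and at the output, $|\langle u,x\rangle|<\gamma/2$ for every vector $u$ not revealed earlier.

On $\mathcal E$, the simulator's answers will agree with the true ones, so the two runs coincide.

**The gradient bound.** Let $T=\lfloor\epsilon^{-2}\rfloor$ and $\gamma=T^{-3/2}/4$. Let every $f_i$, and hence $F$, equal
$$
\tfrac12\max_{j\le T}\big(\langle u_j,x\rangle-j\gamma\big).
$$
The subgradient is $u_j/2$ for the least maximizing $j$.

The simulator answers value queries exactly. At its $j$-th gradient query, it reveals $u_j$ and answers using only the first $j$ terms. On $\mathcal E$ this answer is correct, since term $j$ strictly exceeds all later terms.

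If $8Q_{\rm grad}<T$, then $u_T$ is never revealed. On $\mathcal E$ we then have $F(\hat x)\ge-\frac3{16}T^{-1/2}$, while $F\le-\frac12T^{-1/2}$ at the point $-T^{-1/2}\sum_ju_j$. The error exceeds $\epsilon/4$, a contradiction. So $Q_{\rm grad}\ge T/8$. This argument holds for every $\mathcal P$, symmetric or not.

**Parameters of the chains.** It remains to show that $n\ge cNK$ when $NK>\epsilon^{-2}$. Let $k$ attain the maximum in Definition 1, and put $a=h_k/\epsilon\ge1$. We use $m$ chains of length $T$, with $\nu$ copies of each link, and a level $k'\ge k$.

| Case | $K$ | $T$ | $m$ | $\nu$ | $k'$ |
|---|---|---|---|---|---|
| $k<a^{2/3}$ | $a^{2/3}$ | $\lfloor K\rfloor$ | $1$ | $1$ | $T$ |
| $a^{2/3}\le k<a^2$ | $a/\sqrt k$ | $\lfloor K\rfloor$ | $\lfloor k/T\rfloor$ | $1$ | $k$ |
| $a^2\le k$ | $a^2/k$ | $1$ | $\lfloor a^2\rfloor$ | $\lfloor k/m\rfloor$ | $k$ |

In the first case $T\le N$, since otherwise $NK\le K^2\le\epsilon^{-2}$. Let $M=\lfloor N/(m\nu)\rfloor$. Using $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we have in all three cases
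$$
mT\nu\le k'\le N,\qquad M\ge T,\qquad mTM\ge\frac{NK}4,\qquad\frac{h_k}{k'}\,\nu\sqrt{\frac mT}\ge\frac\epsilon2. \tag{9}
$$

**The instance.** Let $b=(mT)^{-1/2}$ and $\gamma=b/(2T)$. Link $j$ of chain $l$ is the function
$$
\ell_{l,j}(x)=\tfrac12\big(\langle u_{l,j-1},x\rangle-\langle u_{l,j},x\rangle-\gamma\big)_+,
$$
where $\langle u_{l,0},x\rangle$ stands for the constant $b$.

Give each chain $M$ slots, where the slots are disjoint sets of $\nu$ indices. Independently for each chain, place its $T$ links in distinct uniformly random slots. All losses in a slot equal the link placed there. All other losses are zero.

The unit vector $b\sum_{l,j}u_{l,j}$ makes every loss zero, so $\min F=0$. At most $k'$ losses are nonzero. By symmetry and convexity, some $p\in\mathcal P$ puts weight $h_{k'}/k'\ge h_k/k'$ on each of them. Hence
$$
F(x)\ge\frac{h_k}{k'}\,\nu\sum_{l,j}\ell_{l,j}(x).
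$$
If $\langle u_{l,T},x\rangle<\gamma/2$, telescoping gives $\sum_j\ell_{l,j}(x)\ge\frac12(b-\gamma/2-T\gamma)\ge b/8$. If this holds for at least half of the chains, then (9) gives $F(x)\ge\epsilon/32$.

**The simulator.** Let $j_l$ be the number of revealed vectors of chain $l$. The simulator treats a query as follows.

- If the queried slot holds link $j_l+1$, it reveals $u_{l,j_l+1}$ and answers truthfully. We call this a *discovery*.
- If the slot holds an earlier link, it answers truthfully.
- Otherwise, it answers zero.

On $\mathcal E$, every link beyond $j_l+1$ vanishes near the query point, so all answers are correct.

Given the simulated history, the slot of the next link is uniform among the chain's slots that hold no earlier link and have not been queried since its last discovery. Call a discovery *early* if its link has index at most $\lceil T/2\rceil$. The search for an early link starts with at least $M/2$ candidate slots.

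At most $4n/M$ discoveries come after $M/4$ or more queries to the chain since its previous discovery. Any other query makes an early discovery with conditional probability at most $4/M$. So the expected number of early discoveries is at most $8n/M$.

Completing half of the chains takes at least $mT/4$ early discoveries. If $n\le mTM/256$, this has probability at most $1/8$. Then, with probability at least $3/4$, the event $\mathcal E$ holds and half of the vectors $u_{l,T}$ are unrevealed, which forces $F(\hat x)\ge\epsilon/32$. This is a contradiction. Hence $n>mTM/256\ge NK/1024$. ∎

### A.6 Proof of Theorem 3

**Upper bound.** For $y\in\mathcal X$, let $\ell^y_i(x)=f_i(y)+\langle g_i(y),x-y\rangle$ and
$$
B_y(x)=\frac1N\sum_i\big(f_i(x)-\ell_i^y(x)\big)\in[0,4].
$$
Each summand is nonnegative and $\mathcal P\subseteq\mathcal P_\kappa$, so
$$
R(\ell^y(x))+\kappa^{-1}B_y(x)\le F(x)\le R(\ell^y(x))+\kappa B_y(x). \tag{10}
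$$

Start from any $y_1\in\mathcal X$. In round $t$, query all values and gradients at $y_t$. Then take $n=\lceil\epsilon^{-2}\rceil$ projected subgradient steps of size $\gamma=\epsilon/\kappa^2$, continuing from the last iterate of the previous round. The step at $x$ uses
$$
G=w+\kappa\big(g_i(x)-g_i(y_t)\big),
$$
where $i$ is uniform and $w\in\partial(R\circ\ell^{y_t})(x)$. Each step costs one query, and $\|G\|\le3\kappa$. Let $y_{t+1}$ be a uniformly random one of the $n$ points at which steps were taken.

Let $x^*$ minimize $F$, and write $\bar g=\frac1N\sum_ig_i$. Direct expansion gives
$$
\langle\bar g(x)-\bar g(y),x-x^*\rangle=B_y(x)+B_x(x^*)-B_y(x^*).
$$
Put $\varrho=1-1/(2\kappa^2)$. Convexity of $R\circ\ell^{y_t}$ and (10) then yield
$$
\langle\mathbb EG,x-x^*\rangle\ge F(x)-F(x^*)+\kappa B_x(x^*)-\kappa\varrho\,B_{y_t}(x^*).
$$
Let $b_t=\mathbb EB_{y_t}(x^*)$, and let $r_t\le4$ be the expected squared distance of the iterate to $x^*$ at the start of round $t$. Telescoping within the round gives
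$$
\mathbb EF(y_{t+1})-F(x^*)\le\kappa(\varrho b_t-b_{t+1})+\frac{r_t-r_{t+1}}{2\gamma n}+\frac92\epsilon .
$$

Take $T=\lceil2\kappa^2\ln(2/\epsilon)\rceil$ rounds, so that $\varrho^T\le\epsilon/2$. Sum the last inequality with weights $\varrho^{T-t}$, whose total is at least $\kappa^2$. The terms in $b_t$ contribute at most $4\kappa\varrho^T$. The weights increase to one, so the terms in $r_t$ contribute at most $2/(\gamma n)$. The weighted average of the points $y_{t+1}$ therefore has expected error at most $9\epsilon$. Markov's inequality completes the upper bound.

**Lower bound.** The term $\epsilon^{-2}$ was proved in Section A.5 for every $\mathcal P$. For the term $N$, write $N=2n$ and take a binary linear code with a uniformly random $\lfloor n/10\rfloor\times n$ generator matrix. For a small constant $c$, union bounds show that with probability tending to one:

- every codeword has Hamming weight at most $3n/4$, since $2^{n/10}e^{-n/8}\to0$;
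- every set of at most $cn$ columns is linearly independent.

Fix such a code, and write its words as vectors $w\in\{\pm1\}^n$. Let $\mathcal W$ be the set of vectors $u=(w,-w)$. By linearity, $\langle u,u'\rangle\ge-N/2$ for all $u,u'\in\mathcal W$. Set
$$
\mathcal P=\mathrm{conv}\{(\mathbf 1+u/2)/N:\ u\in\mathcal W\}\subseteq\mathcal P_2 .
$$
Then $R(u)=1/2$ and $R(-u)\le1/4$ for every $u\in\mathcal W$.

Draw $u\in\mathcal W$ and $\tau\in\{\pm1\}$ uniformly and independently. On $\mathcal X=[0,1]$, let $f_i(x)=(\tau u_i-3/8)x/2$. Then $F$ is linear, with slope $1/16$ if $\tau=1$ and slope at most $-1/16$ if $\tau=-1$. So any $1/40$-minimizer determines $\tau$.

Any $\lfloor cn\rfloor$ coordinates of $w$ are uniformly distributed, so the answers to the first $\lfloor cn\rfloor$ queries are independent of $\tau$. An algorithm that succeeds with probability $2/3$ must therefore make more than $\lfloor cn\rfloor$ queries with probability at least $1/6$. ∎
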